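\documentclass[aps,floats]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eop}{\hfill$\square$}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Level repulsion exponent $\beta$ for Anderson Localization models \\
from the sharing of sites between consecutive eigenstates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For tight-binding Hamiltonians on $N$ sites, with arbitrary hopping and independent Gaussian on-site energies of variance $W^2$, we ask how two consecutive eigenstates share a site. The site $i$ is drawn from their mean density, and $u=|\phi_{n+1}(i)|^2/(|\phi_n(i)|^2+|\phi_{n+1}(i)|^2)$. We prove four results on the limits of the level statistics at the scale $W/N$. The first three need no localization or delocalization hypothesis. (1) When arbitrarily small spacings occur, the level repulsion exponent equals $\beta$, in the sense of regular variation, if and only if the law of $u$ at small spacing tends to the Beta law of parameters $(\beta/2,\beta/2)$. This gives an exact formula for $\beta$ in terms of a normalized Density Correlation matrix. (2) The levels repel if and only if the limiting law of $u$ at finite spacing has no mass at $0$ and $1$. (3) An exponent $\beta<1$, or $\beta\ne1$ for real hopping, forces nearly degenerate eigenstates to be superpositions of two states with asymptotically disjoint supports. (4) For non-ergodic eigenstates with level repulsion, averaged over a growing number of levels, the Kullback-Leibler divergence computed from the limiting law of $u$ is an explicit average of spacing ratios.
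\end{abstract}

\maketitle

\section{Introduction}

Level repulsion is usually summarized by the behavior at the origin of the distribution of the spacing $s$ between consecutive levels,
\begin{equation}
P(s)\propto s^{\beta}\qquad (s\to0).
\label{ps}
\end{equation}
Real and complex random matrices give $\beta=1$ and $\beta=2$, whereas independent levels give $\beta=0$. For Anderson Localization models, these two behaviors are expected in the delocalized and in the localized phase \cite{evers}. The usual explanation is that two levels repel when their eigenstates overlap.

This explanation has been made quantitative by non-rigorous methods, in terms of the matrices
\begin{equation}
R_{n,i}=|\phi_n(i)|^2,\qquad Y_{n,m}=\sum_i R_{n,i}R_{m,i}.
\end{equation}
Fyodorov and Mirlin \cite{fm} found $Y_{n,n+1}/Y_{n,n}=\beta/(\beta+2)$ for $\beta=1,2$ in the delocalized phase. They argued that this ratio remains of order one at the transition, and concluded that $\beta$ keeps its random matrix value there, as numerical results indicate \cite{shklovskii}. Monthus \cite{monthus} used the Dyson Brownian motion \cite{dyson,chalker,serbyn}, with the $Y_{n,m}$ treated as constants, to obtain the equivalent formula
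\begin{equation}
\beta=\frac{2Y_{n,n+1}}{Y_{n,n}-Y_{n,n+1}}
\label{monthus}
\end{equation}
for any $\beta$. From the same premise on the critical overlap, she concluded that $0<\beta_c<1$. Other relations between critical levels and critical eigenstates concern the compressibility \cite{ckl,bg,jiricek}. The Kullback-Leibler divergence between consecutive eigenstates is used in numerical work as a separate diagnostic \cite{alet,khaymovich}.

On the rigorous side, Poisson statistics follows from localization estimates \cite{minami}. GOE statistics has recently been obtained on tori of dimension $d\ge3$ for a disorder that vanishes as a power of the size \cite{yangyin}, and all the $\mathrm{Sine}_\beta$ processes occur in one dimension for decaying disorder \cite{kvv}. These results rest on a detailed control of the model. The estimates valid for arbitrary hopping \cite{wegner,minami,cgk} only give $\beta\ge0$. We know of no rigorous relation between $\beta$ and the eigenstates that applies at a mobility edge.

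In this paper we ask for the whole distribution of the share
\begin{equation}
u=\frac{R_{n+1,i}}{R_{n,i}+R_{n+1,i}}
\label{u}
\end{equation}
when the site $i$ is drawn from the mean density of the two states. We take Gaussian on-site disorder and arbitrary hopping. We show that the exponent $\beta$, whenever it exists, fixes this distribution completely at small spacing, and conversely. In particular Eq.~\ref{monthus} becomes exact once each site is suitably normalized. The same variable tells whether the levels repel at all. The disagreement between Refs.~\cite{fm} and \cite{monthus} is reduced to a precise property: an overlap of order one is compatible with any $\beta>0$, but an overlap that persists in every basis of the plane of the two states excludes $\beta<1$. We do not determine $\beta_c$ itself.

Several ingredients are classical. Beta laws appear for the boundary weights of the tridiagonal $\beta$-ensembles \cite{de} and in their description by rank-one perturbations \cite{fr}. The link between small spacings and narrow avoided crossings comes from parametric level statistics \cite{avoided}. We also use spectral averaging \cite{sw}, the counting argument of Ref.~\cite{cgk}, and the view of a resolvent as a stationary random function of the energy \cite{aw}.

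Section \ref{sec_dyson} sets up a stationary form of the Dyson approach, with errors that are uniform in the size. The Beta law is derived in section \ref{sec_beta}, and the criterion for level repulsion in section \ref{sec_rep}. Section \ref{sec_sep} deals with anomalous exponents, and section \ref{sec_kl} with the Kullback-Leibler divergence of non-ergodic states. Section \ref{sec_conclusion} concludes. Two technical lemmas are proved in the appendices.

\section{Stationary Dyson approach for Anderson Localization models}
\label{sec_dyson}

\subsection{Disordered Hamiltonian and rescaled energies}

We consider on $N\ge2$ sites
\begin{equation}
H=H_0+\sum_{i=1}^N h_i\,|i\rangle\langle i|,
\end{equation}
where the $h_i$ are independent centered Gaussian variables of variance $W^2$. The matrix $H_0$ is any Hermitian matrix. It may be random, provided it is independent of the $h_i$. The disorder average is denoted by $\E$.

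We work with $\cH=NH/W$, of levels $e_1\le\dots\le e_N$. Its on-site variables $y_i=Nh_i/W$ have the density $\gamma(y/N)/N\le1/N$, where $\gamma$ is the standard Gaussian density. The unit $W/N$ is the order of the level spacing at fixed disorder and positive density of states. Our statements on limits are empty when the actual spacing is much larger.

The levels are selected by a window of any center $e_*$ and any width $\Gamma\ge1$,
\begin{equation}
\omega(e)=\frac{\Gamma}{\pi[(e-e_*)^2+\Gamma^2]},\qquad |\omega'|\le\frac{\omega}{\Gamma}.
\end{equation}
The letters $C,c$ denote positive constants that may change from line to line.

\subsection{Statistics of two consecutive eigenstates}

For the pair $(n,n+1)$ we set
\begin{equation}
s=e_{n+1}-e_n,\qquad w_i=R_{n,i}+R_{n+1,i},\qquad v_i=\frac{R_{n+1,i}-R_{n,i}}{w_i},
\end{equation}
so that $v=2u-1$. For $m\ne n,n+1$, let $d_m$ be the distance from $e_m$ to the nearer level of the pair. We will need
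\begin{equation}
q^2=\sum_m\frac1{d_m^2},\qquad \Lambda=\sum_m\frac{s^2}{d_m(d_m+s)},\qquad
Z=\sum_i\frac{R_{n,i}R_{n+1,i}}{w_i}=\sum_i\frac{w_i}2\,\frac{1-v_i^2}{2}.
\label{obs}
\end{equation}
The overlap $Z$ can be computed for any orthonormal basis of the plane spanned by $\phi_n,\phi_{n+1}$. Its minimum over these bases is called $Z_{\min}$.

The average over the disorder, the pair and the site is
\begin{equation}
\av{f}_N=\E\sum_{n=1}^{N-1}\omega(e_n)\sum_{i=1}^N\frac{w_i}{2}\,f(n,i).
\end{equation}
Its total mass is at most one, by Eq.~\ref{palm} below.

Consider now any sequence of models, in which $N,H_0,W,e_*,\Gamma$ may all vary. A constant sequence is allowed. Along a subsequence, the joint law of $(s,v,Z,Z_{\min},\Lambda)$ converges weakly, with $s$ and $\Lambda$ in $[0,\infty]$. We call the result a \emph{limit} and denote it by $\av{\cdot}$, while $\lim_N$ refers to this subsequence. We set
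\begin{equation}
I_N(\epsilon)=\av{\one_{s\le\epsilon}}_N,\qquad I(\epsilon)=\av{\one_{s\le\epsilon}},\qquad
\av{f}^{(\epsilon)}=\frac{\av{f\,\one_{s\le\epsilon}}}{I(\epsilon)}.
\end{equation}
We say that \emph{the levels repel} if $I(\epsilon)=o(\epsilon)$. We say that \emph{the exponent is} $\beta$ if $I(\epsilon)>0$ for all $\epsilon>0$ and
\begin{equation}
\lim_{\epsilon\to0}\frac{I(t\epsilon)}{I(\epsilon)}=t^{1+\beta}\qquad\text{for all }t>0.
\label{rv}
\end{equation}
This covers Eq.~\ref{ps}, with or without logarithmic corrections.

\subsection{Reminder on the dependence on a single on-site energy}

The spectrum is almost surely simple, because the discriminant is a polynomial in $y$ that is non-zero when the $y_i$ are far apart. The law of our observables is therefore continuous in $H_0$. After a real perturbation, small enough to leave the limit and the hypotheses below unchanged, we can assume that no off-diagonal element of $H_0$ vanishes.

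When the $y_j$ are far apart, first-order perturbation theory then gives $R_{n,i}>0$ for all $n,i$. Let $\cH^{(i)}$ be the matrix with the site $i$ removed. The resultant of the characteristic polynomials of $\cH$ and $\cH^{(i)}$ is thus a non-zero polynomial, and is almost surely non-zero. The Schur complement formula reads
\begin{equation}
\sum_n\frac{R_{n,i}}{e_n-z}=\frac1{y_i-F_i(z)},\qquad
\frac{F_i(z)-F_i(z')}{z-z'}=1+\sum_{j=1}^{N-1}\frac{r_j}{(\mu_j-z)(\mu_j-z')}.
\label{schur}
\end{equation}
The function $F_i$ does not depend on $y_i$. Its poles $\mu_j$ are the levels of $\cH^{(i)}$. Almost surely they are distinct and all $r_j>0$. Then, for every value of $y_i$, the levels are the $N$ simple roots of $F_i(e)=y_i$, and $R_{n,i}=1/F_i'(e_n)>0$.

The change of variable $y_i=F_i(e)$ gives the spectral averaging formula, for $\Psi\ge0$,
\begin{equation}
\E\sum_{n,i}R_{n,i}\Psi(e_n,F_i)=\frac1N\sum_i\E\int de\,\gamma\!\left(\frac{F_i(e)}N\right)\Psi(e,F_i).
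\label{palm}
\end{equation}
The couple $(e,F_i)$ determines $y_i$, hence all the levels and all the $R_{m,i}$. We write $\Q_N[\Psi]$ for Eq.~\ref{palm} applied to $\omega(e)\Psi$. This defines a measure $\Q_N$ of mass at most one on the couples $(e,F_i)$.

\subsection{Perturbation theory for the spacing and for the share}

With $\partial_i=\partial/\partial y_i$, one has
\begin{equation}
\partial_ie_k=R_{k,i},\qquad
\partial_i\phi_k=\sum_{m\ne k}\frac{\overline{\phi_m(i)}\,\phi_k(i)}{e_k-e_m}\,\phi_m,\qquad
\partial_i\ln R_{k,i}=2\sum_{m\ne k}\frac{R_{m,i}}{e_k-e_m}.
\label{pert}
\end{equation}
Since $\artanh v_i=\frac12\ln(R_{n+1,i}/R_{n,i})$, it follows that
\begin{equation}
\partial_is=w_iv_i,\qquad \partial_i\artanh v_i=\frac{w_i}{s}-sK_i,\qquad
K_i\equiv\sum_{m\ne n,n+1}\frac{R_{m,i}}{d_m(d_m+s)}\ge0 .
\label{flow}
\end{equation}
The matrix $R$ is doubly stochastic. So after summing over the sites, the effect of the other levels no longer depends on their eigenstates:
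\begin{equation}
\sum_iK_i=\frac{\Lambda}{s^2}\le q^2,\qquad \sum_i|\partial_iq|\le\frac2q\sum_m\frac1{d_m^{3}}\le2q^2 .
\label{sumK}
\end{equation}
(For $N=2$ one has simply $q=0$.) This is the reason why no hypothesis on the phase is needed.

\subsection{Vanishing of the probability current}

The Ornstein-Uhlenbeck dynamics of the disorder used in Ref.~\cite{monthus} is reversible. The vanishing of its stationary current is the integration by parts formula
\begin{equation}
\E\sum_i\left(\partial_iX_i-\frac{y_i}{N^2}X_i\right)=0,
\label{ibp}
\end{equation}
valid when each $X_i$ is $C^1$ in $y_i$, with $X_i$ and $\partial_iX_i$ bounded. The restoring force and the other levels will be controlled by
\begin{equation}
\cE_N(\epsilon)=\big\langle\one_{s\le\epsilon}\,[\epsilon(1+B)+\min(1,\epsilon q)]\big\rangle_N,\qquad
B\equiv\frac1{N^2}\sum_i|y_i|,\qquad \cE=\limsup_N\cE_N .
\end{equation}

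\begin{lemma}\label{lem_current}
Let $t_0\ge1$. To each pair and each site attach a quantity $a_i$, of class $C^1$ in $y_i$, with $\partial_ia_i=w_ib_i+c_i$. Assume that $a_i,b_i,c_i$ vanish for $s>t_0\epsilon$, that $|a_i|\le M\epsilon$ and $|b_i|\le M$, and that $\sum_i|c_i|\le M\epsilon q$ whenever $\epsilon q\le1$. Then $|\av{b}_N|\le CM\cE_N(t_0\epsilon)$, with $C$ absolute.
\end{lemma}

\emph{Proof.} Apply Eq.~\ref{ibp} to $X_i=\sum_n\omega(e_n)\zeta(\epsilon q)a_i$, where $\zeta(x)=(1-x)_+^2$. The terms $w_ib_i$ give $2\av{\zeta b}_N$, and $1-\zeta(x)\le2\min(1,x)$. The terms $c_i$ and the derivative of $\zeta$ live on $\epsilon q\le1$. By Eq.~\ref{sumK}, they contribute at most $CM\omega(e_n)\epsilon q$ per pair. The derivative of $\omega$ contributes at most $M\epsilon\,\omega(e_n)$, and the restoring force at most $M\epsilon B\,\omega(e_n)$. \eop

Write $t=s/\epsilon$. Let $g\in C^1[0,\infty)$ be supported in $[0,t_0]$ with $g(0)=0$. Let $\psi\in C^1[-1,1]$ and $\|\psi\|=\sup|\psi|+\sup(1-v^2)|\psi'|$. The choice $a_i=\epsilon g(t)\psi(v_i)$ and Eq.~\ref{flow} yield
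\begin{equation}
\left|\left\langle g'(t)\,v\psi(v)+\frac{g(t)}t(1-v^2)\psi'(v)\right\rangle\right|\le C_g\|\psi\|\,\cE(t_0\epsilon).
\label{master}
\end{equation}
We call $I$ \emph{doubling} if $0<I(2\epsilon)\le CI(\epsilon)$ for all small $\epsilon$. The right-hand side is estimated in Appendix \ref{app_count}.

\begin{lemma}\label{lem_error}
(a) For $\epsilon\le1/2$, $I_N(\epsilon)\le C\epsilon$ and $\cE_N(\epsilon)\le C\epsilon^2\ln(1/\epsilon)$, with $C$ absolute.

(b) If $I$ is doubling, then $\cE(\epsilon)=o(I(\epsilon))$ as $\epsilon\to0$.
\end{lemma}

\section{Level repulsion exponent and Beta law for the share}
\label{sec_beta}

\subsection{Normalized Density Correlation matrix}

For $k,l\in\{n,n+1\}$, let $\tilde Y_{k,l}=\sum_iR_{k,i}R_{l,i}/w_i$. This $2\times2$ matrix is doubly stochastic, with $\tilde Y_{n,n+1}=Z$ and $\tilde Y_{n,n}=1-Z$.

\begin{theorem}\label{th_beta}
Consider any limit such that $I(\epsilon)>0$ for all $\epsilon>0$, and let $0\le\beta<\infty$. The following are equivalent.

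(i) The exponent is $\beta$.

(ii) The normalized Density Correlation matrix satisfies
\begin{equation}
\beta=\lim_{\epsilon\to0}\frac{2\av{\tilde Y_{n,n+1}}^{(\epsilon)}}{\av{\tilde Y_{n,n}-\tilde Y_{n,n+1}}^{(\epsilon)}} .
\label{exact}
\end{equation}

(iii) As $\epsilon\to0$, the law of $u$ under $\av{\cdot}^{(\epsilon)}$ converges to the Beta law of density proportional to
\begin{equation}
[u(1-u)]^{\frac\beta2-1}.
\label{betalaw}
\end{equation}
For $\beta=0$ this means that it concentrates on $\{0,1\}$.
\end{theorem}

By Eq.~\ref{obs}, statement (ii) says that $\av{v^2}^{(\epsilon)}\to1/(1+\beta)$. So (iii) implies (ii). The next three subsections prove that (ii) implies (i) and that (i) implies (iii).

\subsection{Doubling property}

Statement (i) clearly makes $I$ doubling. To see that (ii) does too, we use the sign of $K_i$. Take $X_i=\sum_n\omega(e_n)(\epsilon-s)_+^2sv_i$ with $\epsilon\le1$. By Eq.~\ref{flow},
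\[
\partial_i(sv_i)=w_i-s^2(1-v_i^2)K_i\le w_i .
\]
Thus $X_i$ is bounded, and $\partial_iX_i$ is a bounded term minus a non-negative one. We integrate by parts on a growing interval and drop the latter, to get
\[
0\le2\av{(\epsilon-s)_+^2-2s(\epsilon-s)_+v^2}_N+\epsilon\av{(\epsilon-s)_+^2(1+B)}_N .
\]
Let $A(\epsilon)=\av{(\epsilon-s)_+^2}>0$. Write $s=\epsilon-(\epsilon-s)$, and bound the term in $B$ by Eq.~\ref{jensen}. In the limit,
\[
2\epsilon\av{(\epsilon-s)_+v^2}\le4A+\epsilon A\ln(C/A).
\]
The left-hand side equals $2\epsilon\int_0^\epsilon\av{v^2\one_{s\le x}}dx$. Under (ii) and for small $\epsilon$, it is at least $2c\epsilon\int_0^\epsilon I=c\epsilon A'$. So $z=\ln(C/A)$ satisfies $-z'\le C(1/\epsilon+z)$. Gronwall's lemma gives $z\le C\ln(1/\epsilon)$, and inserting this bound back gives $\epsilon A'/A\le C$. Therefore
\[
4\epsilon^2I(2\epsilon)\le A(4\epsilon)\le CA(\epsilon)\le C\epsilon^2I(\epsilon).
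\]

\subsection{Stationary equation at small spacing}

Suppose that $I$ is doubling. The laws of $(t,v)=(s/\epsilon,v)$, divided by $I(\epsilon)$, are then bounded on compact sets. Let $\mathcal M$ be any vague limit point on $[0,\infty)\times[-1,1]$ as $\epsilon\to0$, and let $\mathcal I(x)=\mathcal M(t\le x)$. Eq.~\ref{master} and Lemma \ref{lem_error}(b) give the closed equation
\begin{equation}
\int\left[g'(t)\,v\psi(v)+\frac{g(t)}t(1-v^2)\psi'(v)\right]d\mathcal M=0 .
\label{closed}
\end{equation}
Take $\psi=v^{k+1}$ and $g=t^{k+1}\varphi(t)$, with $k\ge0$ and $\varphi\in C^1[0,\infty)$ of compact support. This gives
\begin{equation}
\int\left[t^{k+1}\varphi'(t)\,v^{k+2}+(k+1)\,t^k\varphi(t)\,v^k\right]d\mathcal M=0 .
\label{moments}
\end{equation}

\subsection{Solution of the stationary equation}

Assume (ii). The marginal in $t$ of $v^2\mathcal M$ is then $d\mathcal I/(1+\beta)$. Since $\int\varphi\,d\mathcal M=-\int\varphi'\mathcal I\,dt$, Eq.~\ref{moments} for $k=0$ becomes $t\,d\mathcal I=(1+\beta)\mathcal I\,dt$. So $\mathcal I$ is a multiple of $t^{1+\beta}$. Being continuous, it is the pointwise limit of $I(t\epsilon)/I(\epsilon)$, and $\mathcal I(1)=1$. This holds for every limit point, which proves (i).

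Assume (i), so that $\mathcal I(t)=t^{1+\beta}$. Let $m_k(t)$ be the conditional mean of $v^k$ given $t$. Eq.~\ref{moments} gives, for almost every $t$,
\[
t^{k+1+\beta}m_{k+2}(t)=(k+1)\int_0^tx^{k+\beta}m_k(x)\,dx .
\]
Starting from $m_0=1$, the even moments are constant, with
\[
m_{k+2}=\frac{k+1}{k+1+\beta}\,m_k .
\]
For $\beta=0$ we get $m_2=1$, so that $|v|=1$. For $\beta>0$, Eq.~\ref{closed} with $\psi=1$ shows that $t^\beta m_1(t)$ is constant. This constant is zero because $|m_1|\le1$, so all odd moments vanish. We have obtained the moments of the density proportional to $(1-v^2)^{\beta/2-1}$, and they determine it. As $\mathcal M$ has no mass on $t=1$, statement (iii) follows. \eop

\subsection{Discussion}

Every $\beta>0$ occurs within our framework. It suffices to take $N=2$ and a random hopping $b\in(0,1)$ of density $\beta b^{\beta-1}$. The theorem says that a system of any size with the same exponent has the same small-spacing law of $u$ as this example.

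For $\beta=1$ the law is the arcsine law, and for $\beta=2$ it is uniform. These are the laws given by independent Gaussian amplitudes. Here they follow from the exponent alone, however multifractal the states are.

If $u$ were independent of $w_i$, Eq.~\ref{betalaw} would also give the unnormalized formula of Eq.~\ref{monthus}. We do not prove this independence, and Eq.~\ref{exact} does not need it.

\section{Criterion for the presence of level repulsion}
\label{sec_rep}

\subsection{Sites that belong to only one of the two states}

In a limit, the values $v=\pm1$ describe the part of the norm of one state that sits where the other state is negligible in comparison.

\begin{theorem}\label{th_rep}
For any limit, the following are equivalent.

(i) The levels repel.

(ii) $\liminf_{\epsilon\to0}I(\epsilon)/\epsilon=0$.

(iii) $\av{\one_{s<\infty}\one_{|v|=1}}=0$.
\end{theorem}

No exponent is assumed to exist. Note that (i) concerns small spacings only, while (iii) concerns all finite spacings. It is clear that (i) implies (ii).

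\subsection{From overlap to repulsion}

We show that (iii) implies (i). Let $\rho$ be continuous, positive on $(1/2,3)$ and zero elsewhere. For dyadic $\epsilon$, set $p_k(\epsilon)=\epsilon^{-1}\av{\rho(s/\epsilon)v^{2k}}$. These numbers are bounded, by Lemma \ref{lem_error}(a). In Eq.~\ref{master} take $g(t)=\int_{t/2}^t\rho$ and $\psi=v^{2k-1}$, for which $\|\psi\|\le3$. Uniformly in $k\ge1$,
\begin{equation}
p_k(2\epsilon)-p_k(\epsilon)=\frac{2k-1}{\epsilon}\left\langle\frac{g(t)}t(1-v^2)v^{2k-2}\right\rangle+O\!\left(\epsilon\ln\frac1\epsilon\right).
\label{dyadic}
\end{equation}
The first term on the right is non-negative. For $k=1$ it is summable over the scales, because the left-hand side telescopes. Since $g>0$ on $[1,2]$, we get $\av{(1-v^2)\one_{s\le\epsilon}}=o(\epsilon)$. Hence $p_0(\epsilon)-p_k(\epsilon)\to0$ for each $k$.

Summing Eq.~\ref{dyadic} over the scales below a small $\epsilon_0$ now gives
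\[
p_k(\epsilon_0)\ge\limsup_{\epsilon\to0}p_0(\epsilon)-C\epsilon_0\ln(1/\epsilon_0).
\]
Under (iii), the left-hand side tends to zero as $k\to\infty$. Letting then $\epsilon_0\to0$, we find $p_0(\epsilon)\to0$. This implies $I(\epsilon)=o(\epsilon)$.

\subsection{From repulsion to overlap}

Given $S\ge1$ and $C_*\ge1$, we call the couple $(e,F_i)$ \emph{regular} if
\begin{equation}
f(x)=\frac{F_i(x)-F_i(e)}{F_i'(e)}\qquad\text{satisfies}\qquad
\frac1{C_*}\le\frac{f'(x)}{1+f(x)^2}\le C_*
\label{regular}
\end{equation}
for all $x\in[e-S,e+S]$ other than poles. In this interval, the roots of any equation $F_i=y$ are then at least $\pi/C_*$ apart. Their weights $1/F_i'$ agree within a factor $C_*^2$, since they share the same value of $f$. The following lemma is proved in Appendix \ref{app_poles}.

\begin{lemma}\label{lem_regular}
Assume $\liminf_{\epsilon\to0}I(\epsilon)/\epsilon=0$. For all $S\ge1$ and $\theta>0$, there is a $C_*$ such that $\limsup_N\Q_N[\text{not regular}]\le\theta$.
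\end{lemma}

Suppose that $s<S$ and that $R_{n+1,i}/R_{n,i}$ lies outside $[C_*^{-2},C_*^2]$. Then neither $(e_n,F_i)$ nor $(e_{n+1},F_i)$ is regular, and $\omega(e_n)\le\exp(S)\,\omega(e_{n+1})$. This open set therefore has mass at most $\theta\exp S$ in the limit. It contains $\{s<S,\ |v|=1\}$, and $\theta$ is arbitrary. So (ii) implies (iii). \eop

\section{Structure of the eigenstates for an anomalous exponent}
\label{sec_sep}

\subsection{Overlap in the best basis}

A small $Z_{\min}$ means that the two eigenstates are superpositions of two orthogonal states with nearly disjoint supports. This is the structure of the resonant pairs of Mott \cite{mott}, for which $Z$ itself can be of order one.

\begin{theorem}\label{th_sep}
There is an absolute constant $C$ such that, for every model and every $\epsilon\le1/4$,
\begin{equation}
\av{Z_{\min}\one_{s\le\epsilon}}_N\le C\epsilon^2\ln^2\epsilon .
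\label{improved}
\end{equation}
If a limit has an exponent $\beta<1$, then $\av{Z_{\min}}^{(\epsilon)}\to0$ as $\epsilon\to0$. If the matrices $H_0$ are real, this holds for every exponent $\beta\ne1$.
\end{theorem}

Without the factor $Z_{\min}$, the optimal general bound is Minami's $I_N(\epsilon)\le C\epsilon$. Eq.~\ref{improved} gains the factor $\epsilon$ of linear repulsion, up to logarithms.

\subsection{Bloch vectors of the sites}

Let $\mathbf n_j$ be the unit Bloch vector of the spinor $(\phi_n(j),\phi_{n+1}(j))$, oriented so that $\mathbf n_j\cdot\mathbf z=v_j$ for the vertical unit vector $\mathbf z$. Let $\Pi$ be the projector on the pair. We set
\[
\kappa_{ij}=\mathbf n_i\cdot\mathbf n_j=\frac{2|\Pi_{ij}|^2}{w_iw_j}-1,\qquad
T=\sum_j\frac{w_j}2\mathbf n_j\mathbf n_j^{t},\qquad
\cD=1-\mathrm{Tr}\,T^2=\sum_{i,j}\frac{w_iw_j}4(1-\kappa_{ij}^2).
\]
The matrix $T$ is non-negative with unit trace, and $2Z=1-\mathbf z\cdot T\mathbf z$. A change of basis applies an arbitrary common rotation to the $\mathbf n_j$. Hence $2Z_{\min}=1-\|T\|$. From $\|T\|^2\le\mathrm{Tr}\,T^2\le\|T\|$ we get
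\[
2Z_{\min}\le\cD\le4Z_{\min}.
\]
We also introduce
\[
\cD_\parallel=\sum_{i,j}\frac{w_iw_j}4\,(v_i^2+v_j^2-2\kappa_{ij}v_iv_j).
\]
The difference $\cD-\cD_\parallel$ is the average of the Gram determinant of $(\mathbf z,\mathbf n_i,\mathbf n_j)$. So $\cD_\parallel\le\cD$. Equality holds for real eigenstates, because the three vectors are then coplanar.

\subsection{Probability current involving two sites}

Let $\varphi$ be smooth and non-increasing, equal to $1$ on $[0,1]$ and to $0$ beyond $2$. We apply Lemma \ref{lem_current} to
\[
a_i=\varphi(t)\,s\,\xi_i,\qquad \xi_i=\mathbf n_i\cdot(1-T)\mathbf z=v_i-\sum_j\frac{w_j}2\kappa_{ij}v_j .
\]
Each term of $T$ is homogeneous of degree two in its spinor. It is thus $C^1$, with gradient at most $C\sqrt{w_j}$. We split $\partial_i\phi_n$ and $\partial_i\phi_{n+1}$ into their parts inside and outside the plane of the pair.

The inside parts, together with $\partial_is$, describe the $2\times2$ matrix $\Pi\cH\Pi$ at fixed $\Pi$. They leave $w_j$ and $\kappa_{ij}$ unchanged. One has $sv_jw_j=\langle j|\Pi(2\cH-e_n-e_{n+1})\Pi|j\rangle$, whose derivative at fixed $\Pi$ is $2|\Pi_{ij}|^2-w_iw_j$. So $sv_j$ changes at the rate $w_i\kappa_{ij}$. The contribution to $\partial_ia_i$ is $w_ib_i$, with
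\[
b_i=\varphi(t)\sum_j\frac{w_j}2(1-\kappa_{ij}^2)+t\varphi'(t)\,v_i\xi_i,\qquad
\sum_iw_ib_i=2\varphi(t)\cD+t\varphi'(t)\cD_\parallel .
\]

The outside parts $\delta\phi_n,\delta\phi_{n+1}$ give $c_i=\varphi(t)\,s\,\delta\xi_i$. By Eq.~\ref{pert}, they multiply the two components on the site $i$ by real rates whose difference is $sK_i$. Hence $|\delta\mathbf n_i|\le sK_i$. By the Cauchy-Schwarz inequality,
\[
\|\delta T\|\le C\left(\|\delta\phi_n\|^2+\|\delta\phi_{n+1}\|^2\right)^{1/2}\le C\Big(w_i\sum_m\frac{R_{m,i}}{d_m^2}\Big)^{1/2}.
\]
The same inequality for the sum over $i$ gives $\sum_i|c_i|\le C\epsilon(\epsilon q^2+q)$. Lemma \ref{lem_current} therefore yields
\begin{equation}
\left|\av{2\varphi(t)\cD+t\varphi'(t)\cD_\parallel}_N\right|\le C\cE_N(2\epsilon).
\label{twosite}
\end{equation}

\subsection{Integration over the scales}

Let $D_N(\epsilon)=\av{\varphi(s/\epsilon)\cD}_N$. Since $\varphi'\le0$ and $\cD_\parallel\le\cD$, Eq.~\ref{twosite} gives
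\[
\epsilon D_N'(\epsilon)\ge2D_N(\epsilon)-C\cE_N(2\epsilon).
\]
By Lemma \ref{lem_error}(a), $(D_N/\epsilon^2)'\ge-C\epsilon^{-1}\ln(1/\epsilon)$. Integrating from $\epsilon$ to $1/4$ proves Eq.~\ref{improved}. An exponent $\beta$ implies $I(\epsilon)=\epsilon^{1+\beta+o(1)}$, which settles the case $\beta<1$.

For real $H_0$ one has $\cD_\parallel=\cD$, so that $|\epsilon D_N'-2D_N|\le C\cE_N(2\epsilon)$. By Lemma \ref{lem_error}(b), the function $D=\limsup_ND_N$ satisfies $D(2\epsilon)=4D(\epsilon)+o(I(\epsilon))$. The number $\ell=\limsup_{\epsilon\to0}D(\epsilon)/I(\epsilon)$ is finite, since $D(\epsilon)\le I(2\epsilon)$. It obeys $2^{1+\beta}\ell=4\ell$, so it vanishes unless $\beta=1$. \eop

\subsection{Consequence at criticality}

Consider a real model at its mobility edge, and suppose that the exponent $\beta_c$ exists. Either $\beta_c=1$ and the share follows the arcsine law, or the nearly degenerate critical states are asymptotically Mott pairs. The intermediate exponent proposed in Ref.~\cite{monthus} thus requires the second possibility. The conclusion of Ref.~\cite{fm} holds as soon as the overlap of order one is $Z_{\min}$ rather than $Z$.

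\section{Kullback-Leibler divergence for non-ergodic eigenstates}
\label{sec_kl}

\subsection{Sum rule in terms of spacing ratios}

The symmetrized Kullback-Leibler divergence of the pair is
\begin{equation}
KL=\frac12\sum_i(R_{n+1,i}-R_{n,i})\ln\frac{R_{n+1,i}}{R_{n,i}}=\sum_i\frac{w_i}2\,\mathcal K(v_i),\qquad \mathcal K(v)=2v\artanh v .
\end{equation}
Its value in a limit is $\av{\mathcal K(v)}$. This is at most $\liminf_N\av{KL}_N$, with equality if $\mathcal K(v)$ is uniformly integrable. By Theorem \ref{th_rep}, a bounded $\av{KL}_N$ therefore implies level repulsion. For the Beta law of Eq.~\ref{betalaw}, an integration by parts shows that $\mathcal K$ has mean $2/\beta$.

We now average over all spacings. We call the eigenstates \emph{non-ergodic} if, for every $L$,
\begin{equation}
\lim_N\ \E\sum_n\omega(e_n)\sum_iR_{n,i}\one_{NR_{n,i}\le L}=0 .
\label{nonerg}
\end{equation}

\begin{theorem}\label{th_kl}
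Consider a limit in which $\Gamma\to\infty$, the eigenstates are non-ergodic, and the levels repel. Then, as an equality in $[0,\infty]$,
\begin{equation}
\av{\mathcal K(v)+2}=\av{\Lambda},\qquad \Lambda=\sum_{m\ne n,n+1}\frac{(e_{n+1}-e_n)^2}{(e_n-e_m)(e_{n+1}-e_m)} .
\label{sumrule}
\end{equation}
\end{theorem}

The left-hand side involves only the eigenstates, and the right-hand side only ratios of level spacings. Equally spaced levels give $\Lambda=2$, that is a vanishing divergence. Non-ergodicity and repulsion are both expected at an Anderson transition \cite{evers}, but we do not prove them there.

\subsection{Total derivative along the energy}

Fix $F=F_i$. For $e$ below the last pole, let $e^+$ be the next root of $F=F(e)$, so that $(e,e^+)$ is a pair of the model with $y_i=F(e)$. The map $e\mapsto e^+$ is increasing and smooth. This remains true across the poles, as one sees by using $-1/F$. Its derivative is $R_{n+1,i}/R_{n,i}$. Since $d/de=R_{n,i}^{-1}\partial_i$, Eq.~\ref{flow} gives for $\Phi=s\artanh v_i$
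\begin{equation}
\frac{d\Phi}{de}=U_+-U_-,\qquad U_+=\frac{w_i(1+v_i\artanh v_i)}{R_{n,i}}\ge0,\qquad U_-=\frac{s^2K_i}{R_{n,i}}\ge0 .
\label{total}
\end{equation}
We set these functions to zero when $e^+$ does not exist. After passing to a subsequence, we can define, with $L$ integer,
\[
\alpha_\pm=\lim_{L\to\infty}\lim_N\Q_N[\min(U_\pm,L)].
\]
We will show that $\alpha_+=\alpha_-$, and then identify these two numbers.

\subsection{Invariance under energy shifts}

For each $\tau>0$, the measure $\Q_N$ is asymptotically invariant in total variation under $e\to e+\tau$. To see this, it is enough to show that the ratio of the densities $\omega\,\gamma(F/N)$ at $e+\tau$ and at $e$ tends to one in $\Q_N$-measure. For $\omega$ this follows from $\Gamma\to\infty$. By Eqs.~\ref{palm} and \ref{count}, outside a mass $C\delta$ one has $|F(e)|\le N/\delta$ and no pole lies within $\delta$ of $e+\tau$. Eq.~\ref{schur} then gives
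\[
|F(e+\tau)-F(e)|\le\tau(1+\tau/\delta)F'(e).
\]
Finally $F'(e)/N=1/(NR_{n,i})$ tends to zero in measure, by Eq.~\ref{nonerg}.

\subsection{Equality of the two averages}

We first check that the suprema of $|\Phi|$ and $U_\pm$ on $[e,e+\tau]$ are tight under $\Q_N$. The levels followed by an empty interval of length $S$ have mass at most $\exp(S/\Gamma)/S$, because these intervals are disjoint. So $s$ is tight. By shift invariance, $(e+\tau)^+\le e+S-1$ outside a small mass when $S$ is large. By Lemma \ref{lem_regular}, we can also suppose that $(e,F)$ is regular.

For the pairs $(x,x^+)$ with $x\in[e,e+\tau]$, regularity bounds $\Phi$ and $U_+$, and gives $d_m\ge c$. Put $z=e+\sqrt{-1}$. No pole is close to $e$, so Eq.~\ref{schur} gives $|f(z)|\le1$ and $\mathrm{Im}f(z)\ge c$. Therefore
\[
K_i\le C\sum_m\frac{R_{m,i}}{|e_m-z|^2}=C\,\mathrm{Im}\frac1{F(x)-F(z)}\le\frac{C}{F'(e)(1+f(x)^2)}\le\frac C{F'(x)}=CR_{n,i}.
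\]
This bounds $U_-$ as well.

On the event where $(e+\tau)^+$ exists and $U_+\le L'$ on $[e,e+\tau]$, Eq.~\ref{total} implies
\[
\frac1\tau\int_e^{e+\tau}\min(U_-,L)\le\frac1\tau\int_e^{e+\tau}\min(U_+,L')
+\min\Big(L,\frac{|\Phi(e)|}\tau\Big)+\min\Big(L,\frac{|\Phi(e+\tau)|}\tau\Big).
\]
Elsewhere the left-hand side is at most $L$. We average with $\Q_N$ and take the limit along the sequence, using shift invariance. We then let $L'$, $\tau$ and $L$ tend to infinity, in this order. This gives $\alpha_-\le\alpha_+$. Exchanging $U_+$ and $U_-$ gives the reverse inequality.

\subsection{Identification of the two averages}

Since $R_{n,i}=w_i(1-v_i)/2$, one has
\[
\Q_N[\min(U_+,L)]=\av{\min(\mathcal K(v)+2,\,L(1-v))}_N .
\]
The integrand is bounded and continuous. By Theorem \ref{th_rep} and the tightness of $s$, the limit has no mass at $v=1$. So $\alpha_+=\av{\mathcal K(v)+2}$.

Similarly $\Q_N[\min(U_-,L)]=\av{\Lambda_L}_N$, where
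\[
\Lambda_L=\sum_i\min(s^2K_i,LR_{n,i})\le\min(\Lambda,L).
\]
To conclude that $\alpha_-=\av\Lambda$, it suffices to show that $\Lambda-\Lambda_L$ is small in measure for large $L$, far enough in the sequence.

Take $S,\theta,C_*$ as in Lemma \ref{lem_regular}. Let $\eta_m\le1$ be the sum of the $R_{m,i}$ over the sites for which $(e_m,F_i)$ is not regular. On the other sites, $R_{m,i}\le C_*^2R_{n,i}$ whenever $|e_m-e_n|\le S$. Keeping only these terms in $K_i$, we get for $C_*^2\Lambda\le L$
\begin{equation}
\Lambda-\Lambda_L\le\sum_{|e_m-e_n|>S}\frac{s^2}{d_m(d_m+s)}+\Lambda\sum_{|e_m-e_n|\le S}\eta_m .
\label{trunc}
\end{equation}
By Eq.~\ref{count}, the numbers of levels in unit intervals have bounded moments, so $\av{\sum_{|e_m-e_n|>S}(e_m-e_n)^{-2}}_N\le C/S$. Moreover $s$ is tight, and so is $\max_m1/d_m$ by Lemma \ref{lem_error}(a). Hence $\Lambda$ is tight, and the first term of Eq.~\ref{trunc} is small in measure for large $S$. The Cauchy-Schwarz inequality gives $\limsup_N\av{\sum_{|e_m-e_n|\le S}\eta_m}_N\le C_S\sqrt\theta$. We conclude by choosing $S$ large, then $\theta$ small, then $L$ large. \eop

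\section{Conclusion}
\label{sec_conclusion}

For Anderson Localization models with Gaussian on-site disorder and arbitrary hopping, we have related level repulsion at the scale $W/N$ to the way two consecutive eigenstates share a site. An exponent $\beta$ is equivalent to a Beta law for the share at small spacing, whose second moment is the normalized form of the formula of Ref.~\cite{monthus}. Repulsion itself is equivalent to the absence of mass at $u=0$ and $u=1$ at finite spacing. For non-ergodic states with repulsion, in a wide window, the limiting Kullback-Leibler divergence is fixed by the spacing ratios.

The value of $\beta_c$ in dimension three remains to be proved. If the exponent exists, Theorem \ref{th_sep} shows that $\beta_c=1$ for real hopping as soon as $\av{Z_{\min}}^{(\epsilon)}$ does not tend to zero. This is easy to test numerically, since $Z_{\min}$ only requires the largest eigenvalue of the $3\times3$ matrix $T$.

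Our proofs use that each disorder variable multiplies a projector of rank one. They do not apply to spin chains with random fields, and the exact counterpart of the Edwards-Anderson formula of Ref.~\cite{monthus} is left open.

\appendix

\section{Control of the other levels and of the restoring force}
\label{app_count}

\subsection{Counting inequalities}

Let $\cN_J$ be the number of levels in an interval $J$. We recall the argument of Ref.~\cite{cgk}. Changing one $y_i$ changes each $\cN_J$ by at most one. So Eq.~\ref{palm} gives, for any $\Psi\ge0$ that is non-decreasing in both variables,
\[
\E[\cN_J\,\Psi(\cN_{J_1}-1,\cN_{J_2}-1)]\le|J|\,\E\,\Psi(\cN_{J_1},\cN_{J_2}).
\]
With the falling factorials $(x)_k=x_+(x-1)_+\cdots(x-k+1)_+$, we obtain by iteration
\begin{equation}
\E(\cN_J)_{k+1}\le|J|\,\E(\cN_J)_k\le|J|^{k+1},\qquad \E[(\cN_J)_2(\cN_{J'}-2)_+]\le|J|^2|J'| .
\label{count}
\end{equation}
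The same bounds hold for $\cH^{(i)}$. For $d\le1$ we will cover the line by the intervals $J_k(d)=[kd,(k+3)d]$. On each of them $\omega$ varies by a bounded factor, and $\sum_k\sup_{J_k(d)}\omega\le C/d$.

Eq.~\ref{count} bounds $\sum_n\omega(e_n)$ in $L^2$, and $\E\exp(2B)\le C$ by convexity. Hence $\av{\exp B}_N\le C$. Jensen's inequality gives, for any $0\le f\le1$,
\begin{equation}
\av{fB}_N\le\av f_N\ln\frac C{\av f_N}.
\label{jensen}
\end{equation}
We take $C\ge3$, so that the right-hand side increases with $\av f_N$.

\subsection{Proof of Lemma \ref{lem_error}(a)}

Let $\nu(d)$ be the number of $m$ with $d_m\le d$. The covering by the $J_k(\epsilon)$ and Eq.~\ref{count} give
\[
I_N(\epsilon)\le C\epsilon,\qquad \av{\one_{s\le\epsilon}\,\nu(d)}_N\le C\epsilon d\quad\text{for }d\ge\epsilon .
\]
We have the pointwise bound
\[
\min(1,\epsilon q)\le\nu(\epsilon)+\sum_{\epsilon<d_m\le1}\frac\epsilon{d_m}+\epsilon\Big(1+\sum_{d_m>1}\frac1{d_m^2}\Big).
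\]
Summing over dyadic values of $d$ gives $\av{\one_{s\le\epsilon}\min(1,\epsilon q)}_N\le C\epsilon^2\ln(1/\epsilon)$. The term in $B$ obeys the same bound, by Eq.~\ref{jensen}. \eop

\subsection{Proof of Lemma \ref{lem_error}(b)}

Doubling provides a $p>0$ such that $I(t\epsilon)\le Ct^pI(\epsilon)$ for $t\ge1$, and $I(\epsilon)\ge c\epsilon^p$ for small $\epsilon$. Also $\limsup_NI_N\le I$, by weak convergence. By Eq.~\ref{jensen}, the term $\epsilon(1+B)$ contributes $O(\epsilon\ln(1/\epsilon))\,I(\epsilon)$.

Let $a=1/(2p+2)$ and $d=\epsilon^{1-a}$. Consider first the pairs with $s\le\epsilon$ and $\nu(d)\ge1$. Each belongs to a triple of levels inside some $J=J_k(d)$. Since $(\cN_J)_2\le2\one_{\cN_J\ge2}+(\cN_J)_3$, Eq.~\ref{count} gives
\[
\E(\cN_J)_3\le12\,d\ \mathrm{Prob}(\cN_J\ge2)\qquad\text{for }d\le1/6 .
\]
After summing over $k$, these pairs have mass at most $Cd\,I_N(3d)$. In the limit this is at most $C\epsilon^{1-a-ap}I(\epsilon)=C\epsilon^{1/2}I(\epsilon)$.

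If $\nu(d)=0$, then $(\epsilon q)^2\le\epsilon^{2a}X$, where $X=\sum_m\min(1,d_m^{-2})$. For $s\le1$ and $e_n\in[k,k+1]$,
\[
X\le C\sum_l\frac{\cN_{[l,l+1]}}{1+(l-k)^2}.
\]
So all the moments $\av{\one_{s\le1}X^j}_N$ are bounded uniformly, by Eq.~\ref{count}. Thus $X\le\epsilon^{-a}$ outside a mass $O(\epsilon^{p+1})=o(I(\epsilon))$. The remaining pairs have $\epsilon q\le\epsilon^{a/2}$, and contribute at most $\epsilon^{a/2}I(\epsilon)$. \eop

\section{Poles of the function $F_i$ in the presence of level repulsion}
\label{app_poles}

We prove Lemma \ref{lem_regular}. Write $F=F_i$, and let $\varrho_j=r_j/F'(e)$ be the residues of the function $f$ of Eq.~\ref{regular}.

\subsection{Separation of the poles}

Let $\delta\le1$. Outside a $\Q_N$-mass $C_S\delta$, the following three properties hold.
\begin{itemize}
\item The poles in $[e-S-2,e+S+2]$ are at distance at least $\delta$ from $e$ and from each other. This follows from Eq.~\ref{palm} with $\gamma\le1$, and from Eq.~\ref{count} for $\cH^{(i)}$.
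\item $|F(e)|\le N/\delta$. The complement has mass at most $\gamma(1/\delta)$.
\item $F'(e)\le N/\delta$. The sites with $R_{n,i}<\delta/N$ carry a norm at most $\delta$.
\end{itemize}
We assume these properties from now on.

\subsection{A weak pole produces small spacings}

In this subsection the constants depend only on $S$ and $\delta$. Let $\epsilon<\delta/4$. Call $e$ \emph{bad} if some pole $\mu$ with $|\mu-e|\le S+1$ has a residue $\varrho<\lambda$. For $\tau\in[\epsilon,2\epsilon]$, consider $x=\mu+\tau$ and $x'=\mu-\tau$.

Every other pole satisfies $0<(\mu_j-x)(\mu_j-x')\le C(\mu_j-e)^2$. Since $f'(e)=1$, Eq.~\ref{schur} gives
\[
\frac{f(x)-f(x')}{x-x'}\ge c\Big(1-\frac\lambda{\delta^2}\Big)-\frac\lambda{\epsilon^2}.
\]
This is positive when $\lambda$ is a small enough multiple of $\epsilon^2$. On $(x',\mu)$ the function $f$ increases to $+\infty$, so it takes the value $f(x)$ there. In the model with $y_i=F(x)$, the level $x$ thus has a lower neighbor within $4\epsilon$.

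Eq.~\ref{schur} also gives $|f(x)|\le C+C\lambda/\epsilon\le C$. Hence $|F(x)|\le CN$ and $\gamma(F(x)/N)\ge c$. So each bad $e$ lies within $S+2$ of an interval of length $\epsilon$, on which the spacing is at most $4\epsilon$ and $\gamma(F/N)\ge c$. Integrating over the bad $e$ in Eq.~\ref{palm}, and using $\omega(e)\le C\omega(x)$, we obtain
\begin{equation}
\Q_N[\text{bad}]\le C\,\frac{I_N(4\epsilon)}\epsilon .
\end{equation}
We choose $\delta$ with $C_S\delta\le\theta/2$. By hypothesis we can then choose $\epsilon$ with $CI(4\epsilon)/\epsilon\le\theta/2$, and this fixes $\lambda$.

\subsection{Regularity in the absence of weak poles}

It remains to prove Eq.~\ref{regular} when $e$ is not bad. The constants may now depend on $\lambda$ as well. For $|x-e|\le S$, let $\Delta$ be the minimum of $1$ and of the distance from $x$ to the poles. For every pole,
\[
|\mu_j-e|\le(1+S/\Delta)\,|\mu_j-x|,\qquad |\mu_j-x|\le(1+S/\delta)\,|\mu_j-e| .
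\]
With $f(e)=0$ and $f'(e)=1$, Eq.~\ref{schur} gives $c\le f'(x)\le C/\Delta^2$ and $|f(x)|\le C/\Delta$.

If $\Delta<1$, the nearest pole has a residue at least $\lambda$, so that $f'(x)\ge\lambda/\Delta^2$. If $\Delta\le\delta/2$, this pole contributes at least $\lambda/(2\Delta)$ to $|f(x)|$, while all the other terms together are bounded by $C$. Thus $f'(x)$ and $1+f(x)^2$ both lie between $c/\Delta^2$ and $C/\Delta^2$. This is Eq.~\ref{regular}. \eop

\end{document}
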